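# The K-means SDP Disentangles Manifolds Exactly

Claude

*Autonomous unpublished manuscript*

## Abstract

Tepper, Sengupta and Chklovskii observed that the Peng–Wei semidefinite program (SDP) for $K$-means separates curved manifolds when $K$ is much larger than their number. Their analysis treats idealized symmetric data, and the exact recovery theory for this SDP covers only clusters that hyperplanes can separate. We prove the phenomenon for manifolds of arbitrary shape. To each point $x_i$ of any Euclidean data set we attach an explicit local radius $r_i$. Every optimal solution is block diagonal along any partition with $\|x_i-x_j\|^2\ge4(r_i^2+r_j^2)$ across groups, and the constant 4 is optimal. For $n$ samples from a fixed number of $s$-dimensional manifolds at distance $\delta$, the connected components of the solution are exactly the manifolds whenever $\delta^{-s}\lesssim K\lesssim n/\log n$. The lower limit on $K$ is sharp up to a constant. Within a manifold, we determine the spectrum of the solution up to constants and the limit of its diagonal exactly. The recovery guarantee extends to high-dimensional Gaussian noise.

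## 1 Introduction

Many data sets consist of groups that are connected but far from round. Images of a rotating object, for example, trace a closed curve, and the curves of different objects may wind around one another. The $K$-means problem,
$$\min_{G_1,\dots,G_K}\ \sum_{a=1}^K\ \min_{c}\sum_{i\in G_a}\|x_i-c\|^2,$$
cannot return such groups, because its optimal clusters lie in the cells of a Voronoi diagram. Its semidefinite relaxation (Peng and Wei, 2007) has mostly been studied when the solution is, or is close to, a partition into $K$ clusters. The resulting exact recovery guarantees inherit the same restriction.

Tepper et al. (2018) found that the relaxation behaves very differently when it is far from tight. On data drawn from manifolds, its solution links neighboring points of the same manifold and leaves different manifolds unconnected. They named the method NOMAD, for nonnegative manifold disentangling. We say that a solution $U$ *disentangles* the data if the connected components of the graph $\{(i,j):U_{ij}>0\}$ are exactly the true groups. To our knowledge, it has remained open whether this happens beyond symmetric examples, and for which $K$.

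There are two obstacles. Proofs of tightness start from a known optimal matrix and solve for the dual variables, whereas here the optimal blocks are fractional and have no closed form. One might instead try to show that $U_{ij}=0$ for all distant pairs, but we show that this is false even on a circle. We get around both by bounding every dual variable in terms of the nearby data, without knowing the primal solution.

Our contributions are as follows.

1. **A Sharp Splitting Condition.** For arbitrary Euclidean data we give an explicit, dimension-free condition under which every solution is block diagonal (Theorem 3.3). Its constant cannot be improved (Proposition 3.4).
2. **Exact Disentangling.** For samples from manifolds of arbitrary shapes and possibly different dimensions, we find the separation that is necessary and sufficient for disentangling, up to constants (Theorem 4.1).
3. **Geometry of the Solution.** The large entries form a neighborhood graph, the spectrum obeys Weyl's law up to constants, and the diagonal converges to an explicit density (Theorems 4.2 and 4.3). The support itself need not be local (Proposition 4.7).
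4. **Extension to Noisy Observations.** Disentangling persists under Gaussian noise whose norm may exceed the diameter of the manifolds (Theorem 5.1).

**Remark 1.1.** Our results concern the unmodified SDP, with no kernel, neighborhood graph or rounding step. We claim no statistical advantage over single linkage. At the largest admissible $K$ we need separation of order $(\log n/n)^{1/s}$, the usual scale for neighborhood-graph methods (Arias-Castro, 2011).

**Notation.** The data are $x_1,\dots,x_n\in\mathbb R^p$, with $\rho_{ij}=\|x_i-x_j\|$ and $D_{ij}=\rho_{ij}^2$. We write $U\ge0$ for entrywise nonnegativity and $U\succeq0$ for positive semidefiniteness. The closed ball is $\mathcal B(x,t)$, and $u_+=\max(u,0)$. The symbols $\lesssim$ and $\asymp$ hide constant factors.

## 2 Preliminaries

### 2.1 Background

**The Peng–Wei SDP.** Let $\mathcal C=\{U:U\succeq0,\ U\ge0,\ U\mathbf 1=\mathbf 1\}$. For real $K\in(1,n)$, the SDP is
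$$\text{minimize }\langle D,U\rangle\quad\text{s.t. }U\in\mathcal C,\ \operatorname{tr}U=K.\tag{1}$$
We also use its penalized form (Bunea et al., 2016),
$$\text{minimize }\langle D+\kappa I,U\rangle\quad\text{s.t. }U\in\mathcal C.\tag{2}$$
Every $U\in\mathcal C$ has its eigenvalues in $[0,1]$, so
$$U_{ii}\ge(U^2)_{ii}=\textstyle\sum_jU_{ij}^2>0.\tag{3}$$
The dual of (2) is
$$\text{maximize }2\textstyle\sum_iy_i\quad\text{s.t. }W:=D+\kappa I-y\mathbf 1^T-\mathbf 1y^T=S+N,\quad S\succeq0,\quad N\ge0.\tag{4}$$
The matrix $\frac12I+\frac1{2n}\mathbf 1\mathbf 1^T$ is strictly feasible for (2). Hence the two values agree and the dual optimum is attained. Every optimal primal-dual pair satisfies $SU=0$ and $N_{ij}U_{ij}=0$ for all $i,j$. These facts, and the next lemma, hold for any symmetric cost matrix $D$.

**Lemma 2.1.** *For each $K\in(1,n)$ there is a multiplier $\kappa\in\mathbb R$ such that every solution of (1) solves (2). If $U$ and $U'$ minimize the objective of (2) over the same subset of $\mathcal C$, with penalties $\kappa<\kappa'$, then $\operatorname{tr}U\ge\operatorname{tr}U'$.*

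*Proof.* The value of (1) is a finite convex function of $K\in[1,n]$. Take $-\kappa$ to be a subgradient at $K$. For the second claim, add the two optimality inequalities. ∎

**The Manifold Model.** Let $\mathcal M_1,\dots,\mathcal M_L\subset\mathbb R^p$ be disjoint compact connected sets, and let $\delta_{ab}$ be the distance between $\mathcal M_a$ and $\mathcal M_b$. Each $\mathcal M_a$ carries a probability measure $\mu_a$ and has a dimension $s_a\in[1,s]$, in the sense that
$$A^{-1}\min(t,1)^{s_a}\le\mu_a(\mathcal B(x,t))\le At^{s_a}\qquad(x\in\mathcal M_a,\ t>0).\tag{5}$$
This holds, for some $A\ge1$, on compact smooth manifolds with or without boundary whose densities are bounded above and below. The group $G_a^*$ consists of $n_a$ independent samples from $\mu_a$, and $n=\sum_an_a$.

For $\kappa>0$ put $h_a(\kappa)=(\kappa/n_a)^{1/(s_a+2)}$. Given $K$, define $\kappa_K$ and the *bandwidths* $h_a$ by
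$$\textstyle\sum_ah_a(\kappa_K)^{-s_a}=K,\qquad h_a=h_a(\kappa_K).$$
If the groups have equal sizes and common dimension $s$, then $h_a=(L/K)^{1/s}$.

### 2.2 Related Work

**Manifold Disentangling.** The closest work is Tepper et al. (2018). Their analysis concerns idealized data, such as equally spaced points on a ring, where symmetry reduces (1) to a linear program. Their evidence for general manifolds is experimental. Sengupta et al. (2018) study related similarity-preserving objectives on symmetric manifolds.

**Optimality Certificates.** Awasthi et al. (2015), Iguchi et al. (2017), Li et al. (2020) and Chen and Yang (2021a) construct dual solutions that certify a partition into $K$ clusters. From Eisenach and Liu (2018) we take the choice of $N$ that cancels the off-diagonal blocks of $S$, as well as the strictly feasible point above. Their diagonal blocks of $U$ have rank one, which gives a formula for $y$. Lemma 3.2 replaces that formula with a bound valid at any rank. The radii in the bound come from facility location (Mettu and Plaxton, 2003). The resulting test resembles exact screening for the graphical lasso (Mazumder and Hastie, 2012).

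**Other Convex Approaches.** Non-convex groups can be recovered by changing the program. Chen and Yang (2021b) use diffusion distances, Ling and Strohmer (2020) use a graph Laplacian, and Dunlap and Mourrat (2022) localize sum-of-norms clustering. All three build locality into the objective through a kernel.

## 3 The Splitting Certificate

In this section the data are arbitrary. We first bound the dual variables, then construct the certificate, and finally show that its constant is optimal.

### 3.1 Bounds on the Dual Variables

Let $U$ solve (2) and let $(y,S,N)$ solve (4).

**Lemma 3.1.** *For any symmetric cost $D$, all $i,j$, and every probability vector $w$,*
$$y_j+(Uy)_j=\textstyle\sum_lU_{jl}D_{jl}+\kappa U_{jj},\tag{6}$$
$$y_i-y_j\le\textstyle\sum_lU_{jl}(D_{il}-D_{jl})+\kappa(U_{ij}-U_{jj}),\tag{7}$$
$$2w^Ty\le w^TDw+\kappa\|w\|^2.\tag{8}$$

*Proof.* By complementary slackness, $WU=NU$ has nonnegative entries and zero diagonal. Its entries are
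$$(WU)_{ij}=\textstyle\sum_lU_{jl}D_{il}+\kappa U_{ij}-y_i-(Uy)_j.$$
Thus (6) says that $(WU)_{jj}=0$, and (7) says that $(WU)_{ij}\ge(WU)_{jj}$. Inequality (8) says that $w^T(S+N)w\ge0$. ∎

For $\kappa>0$, define the *local radius* $r_i=r_i(\kappa)$ as the positive solution of
$$\textstyle\sum_{j=1}^n(r_i^2-\rho_{ij}^2)_+=\kappa.\tag{9}$$
It increases with $\kappa$. The ratio $r_i^2/\kappa$ is nonincreasing, because its reciprocal is $\sum_j(1-\rho_{ij}^2/r_i^2)_+$. For every nonempty index set $J$, (9) gives
$$r_i^2\le\big(\kappa+\textstyle\sum_{j\in J}\rho_{ij}^2\big)/|J|,\tag{10}$$
with equality for $J=\{j:\rho_{ij}<r_i\}$.

Each row of $U$ is a probability distribution on the data. We write
$$\bar x_j=\textstyle\sum_lU_{jl}x_l,\qquad b_j=\|x_j-\bar x_j\|,\qquad v_j=\sum_lU_{jl}\rho_{jl}^2.$$
The variance of row $j$ is $v_j-b_j^2\ge0$.

**Lemma 3.2.** *For Euclidean data and $\kappa>0$, every $i$ satisfies*
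$$b_i^2+\tfrac\kappa2U_{ii}\ \le\ y_i\ <\ 4r_i^2.$$

*Proof.* For a probability vector $w$, the quantity $w^TDw$ is twice the variance of the data under $w$. Apply (8) to the $j$th row of $U$ and use (3):
$$(Uy)_j\le v_j-b_j^2+\tfrac\kappa2U_{jj}.$$
By (6), $y_j=v_j+\kappa U_{jj}-(Uy)_j$, and the lower bound follows.

Next,
$$\textstyle\sum_lU_{jl}(D_{il}-D_{jl})=\|x_i-\bar x_j\|^2-b_j^2\le\rho_{ij}^2+2\rho_{ij}b_j,$$
so (7) gives
$$y_i-y_j\le\rho_{ij}^2+2\rho_{ij}b_j+\kappa(U_{ij}-U_{jj}).\tag{11}$$
The lower bound implies $2\rho_{ij}b_j\le\rho_{ij}^2+y_j$. Therefore
$$y_i\le2y_j+2\rho_{ij}^2+\kappa U_{ij}.$$

We average this over $J=\{j:\rho_{ij}<r_i\}$. Let $\alpha$ be the mean of $\rho_{ij}^2$ over $J$ and let $t=\kappa/|J|$, so that $\alpha+t=r_i^2$. The uniform distribution on $J$ has variance at most $\alpha$. By (8), the mean of $2y_j$ is at most $2\alpha+t$. The mean of $\kappa U_{ij}$ is at most $t$, because row $i$ sums to one. Hence $y_i\le4\alpha+2t<4r_i^2$. ∎

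### 3.2 Dual Construction

**Theorem 3.3.** *Let $\kappa>0$, and suppose that a partition $G$ of the data satisfies*
$$\rho_{ij}^2\ge4\big(r_i(\kappa)^2+r_j(\kappa)^2\big)\quad\text{whenever $i$ and $j$ lie in different groups.}\tag{12}$$
*Then every solution of (2) vanishes between different groups. The same holds for every solution of (1) whenever $8\sum_ir_i(\kappa)^2/\kappa\le K<n$.*

*Proof.* By (12), points outside the group of $i$ contribute nothing to (9). So $r_i$ is unchanged if it is computed within that group.

Solve (2) and (4) separately on each group. Let $U$ and $S$ be the direct sums of the resulting matrices, and let $y$ be the concatenation of the dual vectors. Within a group, keep that group's multipliers $N_{ij}$. Between groups, set
$$N_{ij}=D_{ij}-y_i-y_j.\tag{13}$$
These entries are strictly positive by Lemma 3.2 and (12). Thus $(y,S,N)$ is feasible for (4) on the whole data set. Its value equals the objective value of $U$, so it is optimal. Complementary slackness forces every solution of (2) to vanish between groups.

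Now let $U$ solve (1), with multiplier $\kappa'$. If $\kappa'\le0$, comparison with $I$ gives $\langle D,U\rangle\le\kappa'(n-K)\le0$. Then $U$ vanishes on all pairs at positive distance. If $\kappa'>0$, Lemma 3.2 gives
$$K=\operatorname{tr}U<8\textstyle\sum_ir_i(\kappa')^2/\kappa'.$$
The right side is nonincreasing in $\kappa'$, so $\kappa'<\kappa$. Then (12) also holds at $\kappa'$, and the first claim applies. ∎

The finest partition satisfying (12) can be read off the distance matrix before the SDP is solved.

### 3.3 Optimality of the Constant

**Proposition 3.4.** *The first claim of Theorem 3.3 fails if 4 is replaced in (12) by any smaller constant.*

*Proof.* Fix $0<\eta<1/4$, and put $\theta=(1-\eta)^2$ and $\kappa=8+8/(1-\theta)$. We work in $\mathbb R^{q+1}$ and call $M$ coincident points a *stack*. The first group consists of the origin (with index 0), the *light* points $e_1,\dots,e_q$, and a stack at $(2-\eta)e_j$ for each $j\le q$. The second group is a stack at $(2-2\eta)e_{q+1}$.

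By (10), the squared radii are at most $1+\kappa/q$ at the origin, $\theta+\kappa/M$ at light points, and $\kappa/M$ in stacks. Across the two groups, therefore,
$$\frac{\rho_{ij}^2}{r_i^2+r_j^2}\ge\frac{4\theta}{1+\kappa/q+2\kappa/M}.$$
The right side is arbitrarily close to 4 when $\eta$ is small and $q,M$ are large.

Consider the partition that joins each light point to its stack and the origin to the last stack. It shows that the value of (2) is at most
$$V=2q\theta+8\theta+\kappa(q+1).$$
Suppose that a solution $U$ vanishes between the groups. Let $T$ be its total mass on ordered pairs of light points, diagonal included. Let $\alpha$ be the mass that row 0 puts on light points. Since $U\succeq0$, we have $\alpha^2\le TU_{00}$. We bound three disjoint parts of the objective.

- Entries with a light index contribute at least $2T+2\theta(q-T)$.
- The other entries in row and column 0 contribute $\kappa U_{00}+2(2-\eta)^2(1-\alpha-U_{00})$.
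- Distinct locations have squared distance at least $1/2$, so at most $2V$ mass leaves any stack. Testing $U$ on the stack's indicator shows that its trace on the stack is at least $1-2V/M$. The diagonal entries of the stacks therefore contribute at least $\kappa(q+1)(1-2V/M)$.

Our choice of $\kappa$ gives $2(1-\theta)T+(\kappa-8)U_{00}\ge8\sqrt{TU_{00}}\ge8\alpha$. So the objective is at least
$$2q\theta+2(2-\eta)^2+\kappa(q+1)(1-2V/M).$$
Since $2(2-\eta)^2>8\theta$, this exceeds $V$ for large $M$, a contradiction. ∎

## 4 Theoretical Properties on Manifolds

We now state the results for the manifold model. Unless noted otherwise, constants depend only on $A$ and $s$. In particular, they do not depend on $p$ or $L$.

**Theorem 4.1.** *There are positive constants $c_1,c_2,C_1,C_2$ such that, with probability at least $1-1/n$, the following holds for every $K$ whose bandwidths satisfy*
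$$C_1(\log n/n_a)^{1/s_a}\le h_a\le c_1\quad\text{for all }a.\tag{14}$$

*(a) If $\delta_{ab}\ge C_2(h_a+h_b)$ for all $a\ne b$, then every solution of (1) disentangles the data.*

*(b) If $\delta_{ab}\le c_2(h_a+h_b)$ for some $a\ne b$, then every solution of (1) has a positive entry between two different groups.*

For groups of equal size and dimension at minimum distance $\delta$, the transition occurs at $K\asymp L\delta^{-s}$. Disentangling then continues up to $K\asymp n/\log n$. The next two theorems describe the blocks and are proved in Appendix A.

**Theorem 4.2.** *In the setting of Theorem 4.1(a), every solution $U$ has the following properties.*

*(a) For $i\in G_a^*$, we have $U_{ii}\asymp1/(n_ah_a^{s_a})$ and $v_i\lesssim h_a^2$. There are constants $c,C$ such that $U_{ij}\ge(U_{ii}+U_{jj})/4$ holds when $\rho_{ij}\le ch_a$ and fails when $\rho_{ij}>Ch_a$.*

*(b) Suppose that $\mathcal M_a$ is a smooth closed submanifold of dimension $s_a$. Allow all constants, including those in (14), to depend on it. Then the eigenvalues $1=\lambda_1\ge\lambda_2\ge\cdots$ of the $a$th block satisfy*
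$$1-\lambda_k\asymp h_a^2\,k^{2/s_a}\qquad(2\le k\le ch_a^{-s_a}).$$

By Weyl's law, part (b) says that the low spectrum of $h_a^{-2}(I-U)$ on the block matches that of the Laplace–Beltrami operator up to constant factors.

For the exact limit, let $\Lambda_s$ be the infimum of $\int\|t\|^2\phi(t)\,dt$ over continuous, nonnegative, positive definite functions $\phi$ on $\mathbb R^s$ with $\phi(0)=\int\phi=1$. Such functions are bounded by 1, so $\Lambda_s>0$.

**Theorem 4.3.** *Let the data be sampled from a continuous positive density $f$ on a fixed smooth closed connected submanifold of dimension $s$. Put $Z=\int f^{s/(s+2)}$. If $K\to\infty$ and $K\log n/n\to0$, then any solutions of (1) satisfy, in probability,*
$$\frac{K^{2/s}}n\langle D,U\rangle\to\Lambda_sZ^{1+2/s}.$$
*Moreover, the measure with mass $U_{ii}/K$ at $x_i$ converges weakly, in probability, to the measure with density $f^{s/(s+2)}/Z$.*

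The limiting density is the one that governs optimal quantizers (Graf and Luschgy, 2000).

### 4.1 General Properties

Theorem 3.3 keeps different groups apart. To keep each group connected, we use a continuity property that holds for all Euclidean data. Write $\Delta_{ij}=U_{ii}+U_{jj}-2U_{ij}$.

**Lemma 4.4.** *For $\kappa>0$, every solution of (2) satisfies*
$$v_i+\kappa U_{ii}\le8\max_lr_l^2,\qquad\kappa\Delta_{ij}\le2\rho_{ij}^2+2\rho_{ij}\big(\sqrt{v_i}+\sqrt{v_j}\big).$$

*Proof.* The first bound follows from (6) and Lemma 3.2. For the second, add (11) to the same inequality with $i$ and $j$ exchanged, and use $b_i^2\le v_i$. ∎

### 4.2 Properties under the Manifold Model

Lemma B.1 provides constants $C_0$ and $A_1$ with the following property. Put $t_a=C_0(\log n/n_a)^{1/s_a}$. We may assume $t_a\le1$, since otherwise (14) is empty for our constants. With probability at least $1-1/n$,
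$$A_1^{-1}n_a\min(t,1)^{s_a}\le\#\{i\in G_a^*:x_i\in\mathcal B(x,t)\}\le A_1n_at^{s_a}\tag{15}$$
for all $a$, all $x\in\mathcal M_a$ and all $t\ge t_a$. This is the only use of randomness in Theorems 4.1 and 4.2. Define
$$B^2=8(1+A_1),\qquad\gamma=\frac9{16A_1(2B)^s},\qquad\varepsilon=\frac\gamma{48B}.$$

**Lemma 4.5.** *Assume (15). Let $h=h_a(\kappa)$ satisfy $3t_a/\varepsilon\le h\le1$, and put $m=n_ah^{s_a}=\kappa/h^2$. Consider (2) on $G_a^*$ alone. Then $8r_i^2\le B^2h^2$, and every solution satisfies*
$$v_i\le B^2h^2,\qquad\gamma/m\le U_{ii}\le B^2/m.$$
*If $\rho_{ij}\le\varepsilon h$, then $\Delta_{ij}\le\gamma/(8m)$ and $U_{ij}\ge(U_{ii}+U_{jj})/4$. The support graph of $U$ is connected.*

*Proof.* At least $m/A_1$ points lie within distance $h$ of $x_i$, so (10) gives $r_i^2\le(1+A_1)h^2$. Lemma 4.4 then gives the upper bounds on $v_i$ and $U_{ii}$.

By Markov's inequality, row $i$ puts mass at least $3/4$ within distance $2Bh$ of $x_i$. There are at most $A_1(2B)^sm$ points in this ball. Cauchy–Schwarz and (3) give $U_{ii}\ge\gamma/m$.

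If $\rho_{ij}\le\varepsilon h$, Lemma 4.4 gives $m\Delta_{ij}\le2\varepsilon^2+4B\varepsilon\le\gamma/8$. Hence
$$U_{ij}=\tfrac12(U_{ii}+U_{jj}-\Delta_{ij})\ge\tfrac14(U_{ii}+U_{jj})>0.$$

Finally, suppose that the sample splits into two nonempty parts at distance greater than $\varepsilon h\ge3t_a$. Their closed $t_a$-neighborhoods are disjoint, and by (15) they cover $\mathcal M_a$. This contradicts the connectedness of $\mathcal M_a$. ∎

#### Proof of Theorem 4.1

Fix $\beta=2\max(B^2,1/\gamma)$ and put $\kappa_\pm=\beta^{\pm3}\kappa_K$. For $\kappa\in[\kappa_-,\kappa_+]$ we have $h_a/\beta\le h_a(\kappa)\le\beta h_a$. Taking $c_1=1/\beta$ and $C_1=3\beta C_0/\varepsilon$ makes Lemma 4.5 applicable throughout this interval.

**Step 1: Locating the multiplier.** Call (2), restricted to matrices that are block diagonal along $G^*$, the *block program*. Its solutions are direct sums of solutions for the individual groups. By Lemma 4.5, for $\kappa\in[\kappa_-,\kappa_+]$ their traces lie between $\gamma$ and $B^2$ times $\sum_ah_a(\kappa)^{-s_a}$.

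Since $3s_a/(s_a+2)\ge1$, this sum is at least $\beta K$ at $\kappa_-$ and at most $K/\beta$ at $\kappa_+$. So the solutions of the block program have trace greater than $K$ at $\kappa_-$ and less than $K$ at $\kappa_+$.

**Step 2: Sufficiency.** Take $C_2=B\beta$. Adding points to a data set can only decrease its local radii. Lemma 4.5 therefore gives (12) for every $\kappa\in[\kappa_-,\kappa_+]$. By Theorem 3.3, (2) and the block program have the same solutions on this interval.

Step 1 and Lemma 2.1 now place the multiplier of (1) in the interval. Every solution of (1) is thus block diagonal, and its blocks are connected by Lemma 4.5.

**Step 3: Necessity.** Suppose that a solution $U$ of (1) is block diagonal, and let $\kappa$ be the multiplier. Then $U$ solves both (2) and the block program. Step 1 and Lemma 2.1 give $\kappa\in[\kappa_-,\kappa_+]$, so Lemma 4.5 applies to each block.

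Take $i\in G_a^*$ and $j\in G_b^*$ with $a\neq b$, and put $H=h_a(\kappa)+h_b(\kappa)$. Since $U_{ij}=0$, Lemma 4.4 for the full data set gives
$$\tfrac\gamma2H^2\le\kappa(U_{ii}+U_{jj})\le2\rho_{ij}^2+2BH\rho_{ij}.$$
This forces $\rho_{ij}>\varepsilon H$. By (15), some such pair has $\rho_{ij}\le\delta_{ab}+t_a+t_b\le\delta_{ab}+\varepsilon H/3$. Hence $\delta_{ab}>c_2(h_a+h_b)$ for all $a\ne b$, where $c_2=2\varepsilon/(3\beta)$. ∎

### 4.3 Long-Range Entries

Theorem 4.2 might suggest that cross-manifold entries vanish simply because all long-range entries do. A rank bound rules out this explanation. Its proof is in the spirit of the polynomial bounds for spherical codes (Delsarte et al., 1977).

**Lemma 4.6.** *Let $\kappa>0$ and $\Theta=1+n\max_{ij}D_{ij}/\kappa$. Every solution of (2) has rank at most $n/2+\Theta^3/4+p+2$.*

*Proof.* Write $N=\kappa I+E-S$, where $E=D-y\mathbf 1^T-\mathbf 1y^T$. The matrix $E$ has rank at most $p+2$, and its quadratic form is nonpositive on $\mathbf 1^\perp$. So at most one eigenvalue of $N/\kappa$ exceeds 1. Testing on a nonnegative Perron vector and using $y\ge0$ shows that this eigenvalue is at most $\Theta$.

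On $\operatorname{range}(U)\cap\ker E$, the matrix $N/\kappa$ acts as the identity. The multiplicity $\nu$ of its eigenvalue 1 is therefore at least $\operatorname{rank}U-p-2$.

By (3), $N$ has zero diagonal, and $\operatorname{tr}N^3\ge0$ because $N\ge0$. The polynomial $g(t)=t^3-3t$ satisfies $g(1)=-2$ and $g\le2$ on $(-\infty,1]$. Thus
$$0\le\operatorname{tr}g(N/\kappa)\le-2\nu+2(n-\nu)+\Theta^3.\qquad∎$$

**Proposition 4.7.** *For $n$ equally spaced points on the unit circle and $\kappa>0$, every solution of (2) has a positive entry between two points at angular distance at least*
$$\frac\pi2-\frac\pi n\Big(\tfrac14(1+4n/\kappa)^3+4\Big).$$

*Proof.* Let $w$ be the largest cyclic index distance in the support. We may assume $w<n/2$. Averaging over rotations gives a circulant solution with the same $w$. Its eigenvalues are the values, at $n$ distinct angles, of a nonzero trigonometric polynomial of degree at most $w$. Its rank is therefore at least $n-2w$. Apply Lemma 4.6 with $p=2$ to bound the angle $2\pi w/n$. ∎

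For example, take two parallel unit circles at a small distance $\delta$, each with $n$ equally spaced points. These points satisfy (15). Fix $K\ge C/\delta$ for a large constant $C$, and let $n\to\infty$. The proof of Theorem 4.1 gives $\kappa\asymp n/K^3$. All entries between the circles vanish, including those at distance $\delta$. Yet each circle has positive entries at distance at least $\sqrt2-o(1)$.

## 5 Extension to Noisy Observations

Suppose that $z_1,\dots,z_n$ follow the manifold model and we observe $x_i=z_i+\sigma g_i$, with independent $g_i\sim\mathcal N(0,I_p)$. We solve (1) on the $x_i$, without knowledge of $\sigma$.

**Theorem 5.1.** *With new constants, Theorem 4.1(a) holds for the noisy data with probability at least $1-2/n$, provided that*
$$\sigma^2\big(\log n+\sqrt{p\log n}\big)\le c_3\min_ah_a^2.$$

*Proof.* In this proof $\rho_{ij}=\|z_i-z_j\|$, and $v_j$ is defined with these distances.

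**Step 1: An equivalent cost.** Adding $u\mathbf 1^T+\mathbf 1u^T+tI$ to the cost does not change the solutions of (1). We may therefore use
$$\tilde D_{ij}=\rho_{ij}^2+2\sigma\langle z_i-z_j,g_i-g_j\rangle-2\sigma^2\big(\langle g_i,g_j\rangle-p\,\mathbb 1\{i=j\}\big).$$
Put $\tau^2=C\sigma^2(\log n+\sqrt{p\log n})$ for a large absolute constant $C$. Gaussian tail bounds and Bernstein's inequality give, with probability at least $1-1/n$,
$$|\tilde D_{ij}-\rho_{ij}^2|\le\tau^2+\tau\rho_{ij}\quad\text{for all }i,j.$$
In particular $\tilde D_{ij}\ge\rho_{ij}^2/2-3\tau^2/2$. The triangle inequality also gives
$$\tilde D_{il}-\tilde D_{jl}\le2(\rho_{ij}+\tau)^2+2(\rho_{ij}+\tau)\rho_{jl}.$$

**Step 2: Bounds within a group.** The cost $\tilde D$ need not be Euclidean, so we replace Lemma 3.2 by a maximum principle. Work on one group, with $h=h_a(\kappa)$ and $\max(\tau,t_a)\le h\le1$. Put $Y=\max(h^2,\max_iy_i)$.

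By (6), $v_j/2+\kappa U_{jj}\le4Y$, so $\sqrt{v_j}\le3\sqrt Y$. Then (7) gives
$$y_i-y_j\le2(\rho_{ij}+\tau)^2+6(\rho_{ij}+\tau)\sqrt Y+\kappa(U_{ij}-U_{jj}).\tag{16}$$
Average (16) over $J=\{j:\rho_{ij}\le h\}$. We have $\kappa/|J|\le A_1h^2$ and $\tilde D\le7h^2$ on $J\times J$. By (8), the mean of $y_j$ over $J$ is at most $(7+A_1)h^2/2$. Hence
$$Y\le(12+2A_1)h^2+12h\sqrt Y,$$
which implies $Y\le(168+4A_1)h^2$. Adding (16) to its counterpart with $i,j$ exchanged gives
$$\kappa\Delta_{ij}\le4(\rho_{ij}+\tau)^2+12(\rho_{ij}+\tau)\sqrt Y.$$
Using these bounds in place of Lemma 4.4, the proof of Lemma 4.5 yields all its conclusions about $U$. We only need to enlarge $B$, adjust $\gamma$ and $\varepsilon$, and require $\tau\le\varepsilon h$. For small $c_3$, this requirement holds throughout $[\kappa_-,\kappa_+]$.

**Step 3: The certificate.** For $\kappa\in[\kappa_-,\kappa_+]$, $i\in G_a^*$ and $j\in G_b^*$, the multiplier (13) satisfies
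$$\tilde D_{ij}-y_i-y_j\ge\delta_{ab}^2/2-O(h_a^2+h_b^2).$$
This is positive when $C_2$ is large. So (2) and the block program, both with cost $\tilde D$, have the same solutions on this interval. The argument in Steps 1 and 2 of the proof of Theorem 4.1 completes the proof. ∎

## 6 Conclusion

We have shown that the Peng–Wei SDP disentangles manifolds of arbitrary shape, and we have located the value of $K$ at which this begins, up to constants. The proof rests on a pointwise bound for the dual variables that holds for every Euclidean data set. It is enough to certify the zero blocks of a solution whose other entries are unknown.

Two questions remain. The first is the leading constant of the transition for a given pair of manifolds. The second is whether $K^{2/s}(I-U)$ converges to a weighted Laplacian, which would sharpen Theorem 4.2(b).

## Appendix A. Proofs Omitted in Section 4

### Proof of Theorem 4.2

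The multiplier lies in $[\kappa_-,\kappa_+]$, so Lemma 4.5 applies to each block with $h=h_a(\kappa)\asymp h_a$.

**Step 1: Part (a).** Only the last assertion needs proof. Suppose that $U_{ij}\ge(U_{ii}+U_{jj})/4$. Then $j$ is in the group of $i$. For each $l$ in this group with $\rho_{jl}\le\varepsilon h$, positive semidefiniteness gives
$$|U_{il}-U_{ij}|\le\sqrt{U_{ii}\Delta_{jl}}\le U_{ii}/4+\Delta_{jl}.$$
Hence $U_{il}\ge\gamma/(8m)$. There are at least $\varepsilon^sm/A_1$ such indices, so
$$B^2h^2\ge v_i\ge\frac{\gamma\varepsilon^s}{8A_1}(\rho_{ij}-\varepsilon h)_+^2.$$
This gives $\rho_{ij}\lesssim h$.

**Step 2: Upper bound in (b).** Write $d=s_a$ and
$$\mathcal E(u)=u^T(I-U)u=\tfrac12\textstyle\sum_{i,j}U_{ij}(u_i-u_j)^2.$$
Put $t=(Ak)^{-1/d}/4$, which lies in $[h,1]$ for $k$ in the stated range. By (5), a maximal subset of $\mathcal M_a$ with pairwise distances greater than $4t$ has at least $k$ elements.

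For $k$ such points $z$, define $u_i^z=(2t-\|x_i-z\|)_+$. These vectors have disjoint supports. By (15),
$$\|u^z\|^2\gtrsim n_at^{d+2},\qquad\mathcal E(u^z)\le\textstyle\sum_{i:u_i^z>0}v_i\lesssim n_at^dh^2.$$
At most two of the vectors vary on any pair $(i,j)$, so $\mathcal E(\sum_z\alpha_zu^z)\le2\sum_z\alpha_z^2\mathcal E(u^z)$. The min-max principle gives $1-\lambda_k\lesssim h^2/t^2\asymp h^2k^{2/d}$.

**Step 3: Lower bound in (b).** Cover $\mathcal M_a$ by the interiors of $R$ smoothly embedded cubes $[0,1]^d$. For an integer $1\le q\le1/h$, cut each cube into $q^d$ equal *pieces*. Cut each piece into a grid of $\ell^d$ *cells*, where $\ell=\lceil C'/(qh)\rceil$.

For large $C'$, points in equal or adjacent cells are within distance $\varepsilon h$, so their entries are at least $\gamma/(2m)$. For large $C_1$, (15) shows that every cell contains $\asymp m$ points. Let $\bar u_F$ be the mean of $u$ on a cell $F$. Let $\mathcal E_P$ be the part of $\mathcal E$ with both indices in the piece $P$. Summing over the cells of $P$,
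$$\mathcal E_P(u)\gtrsim\sum_F\sum_{i\in F}(u_i-\bar u_F)^2+m\sum_{F\sim F'}(\bar u_F-\bar u_{F'})^2.$$
The grid Laplacian has spectral gap $2-2\cos(\pi/\ell)\ge4/\ell^2$. Therefore
$$\min_\alpha\textstyle\sum_{i\in P}(u_i-\alpha)^2\lesssim(qh)^{-2}\mathcal E_P(u).\tag{17}$$

If $u$ has mean zero on each of the $Rq^d$ pieces, summing (17) gives $\|u\|^2\lesssim(qh)^{-2}\mathcal E(u)$. Thus $1-\lambda_k\gtrsim(qh)^2$ whenever $k>Rq^d$. For $k>R$, take $q=\lfloor((k-1)/R)^{1/d}\rfloor$.

For $2\le k\le R$, take $q=1$. Two cubes with overlapping interiors share $\gtrsim n_a$ points. Their minimizers $\alpha,\alpha'$ in (17) thus satisfy $n_a(\alpha-\alpha')^2\lesssim h^{-2}\mathcal E(u)$. The overlap graph is connected, so $\min_\alpha\|u-\alpha\mathbf 1\|^2\lesssim h^{-2}\mathcal E(u)$. This gives $1-\lambda_2\gtrsim h^2$. ∎

### Proof of Theorem 4.3

We localize as in the usual proof of Zador's theorem (Graf and Luschgy, 2000). Put $h=K^{-1/s}$. All statements below hold with probability tending to one. By Theorem 4.2(a), $v_i=O(h^2)$ uniformly in $i$.

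Fix a small $\eta>0$. Partition the manifold into finitely many pieces $P$ with positive volume, null boundary and diameter at most $\eta$. Choose them so that each lies in a chart that distorts distances by a factor at most $1+\eta$, and in which the sampling density is within a factor $1\pm\eta$ of a constant $f_P$. Let $\mu_P$ be the probability of $P$, and let $\pi_P=Z^{-1}\int_Pf^{s/(s+2)}$. Then
$$\mu_Pf_P^{-2/(s+2)}=(1+O(\eta))Z\pi_P.\tag{18}$$
In each chart, lay down a grid of side $\eta h$. Since $nh^s/\log n\to\infty$, Chernoff's inequality shows that every cell contains at most $(1+2\eta)nf_P(\eta h)^s$ points of $P$. Cells contained in $P$ have at least $(1-2\eta)nf_P(\eta h)^s$ points.

**Step 1: Upper bound.** Fix small $\zeta,\xi>0$. Choose an admissible $\phi$ with compact support and second moment at most $\Lambda_s+\zeta$. To obtain one, multiply a near-minimizer by the positive definite function $\prod_k(1-|t_k|/T)_+$ for large $T$, and rescale.

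Put $h_P=(1+\zeta)hZ^{1/s}f_P^{-1/(s+2)}$. In chart coordinates, define
$$U^0_{ij}=\frac{1-\xi}{nf_Ph_P^s}\,\phi\Big(\frac{x_i-x_j}{h_P}\Big)\qquad(i,j\in P),$$
and set $U^0_{ij}=0$ across pieces. This matrix is nonnegative and positive semidefinite.

Take $\eta$ small in terms of $\xi$ and $\phi$. By the cell counts and the uniform continuity of $\phi$, sums over $j$ approximate the corresponding integrals. All row sums are at most 1, and they are at least $1-2\xi$ except within distance $O(h)$ of the boundary of a piece. Using (18), we also get
$$\operatorname{tr}U^0\le(1+\xi)(1+\zeta)^{-s}K,\qquad\langle D,U^0\rangle\le(1+\xi)(1+\zeta)^2(\Lambda_s+\zeta)Z^{1+2/s}nh^2.$$

Let $u=\mathbf 1-U^0\mathbf 1\ge0$. Cut each piece along a grid of side $h$. There are $O(K)$ cells $F$, of which $o(K)$ are near a boundary. On each cell with $u_F\ne0$, add the matrix $u_Fu_F^T/(\mathbf 1^Tu_F)$, whose trace is at most $\max_{i\in F}u_i$.

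The result lies in $\mathcal C$. The additions cost $(O(\xi)+o(1))nh^2$ and have total trace $(O(\xi)+o(1))K$. If $\xi$ is small in terms of $\zeta$, the final trace is below $K$. Mixing with $I$ raises it to $K$ without increasing the cost. Letting $\zeta\to0$ gives
$$\limsup\langle D,U\rangle/(nh^2)\le\Lambda_sZ^{1+2/s}.$$

**Step 2: Lower bound.** By rescaling, every nonzero continuous, nonnegative, integrable, positive definite function $\phi$ satisfies
$$\textstyle\int\|t\|^2\phi\ge\Lambda_s\big(\int\phi\big)^{1+2/s}\phi(0)^{-2/s}.\tag{19}$$
Put $k_P=K^{-1}\sum_{i\in P}U_{ii}$. Let $\chi_i$ be the uniform probability density on the cell of side $\eta h$ that contains $x_i$, and define
$$\phi_P(t)=\sum_{i,j\in P}U_{ij}\int\chi_i(x)\chi_j(x+t)\,dx.$$
This function is continuous and nonnegative. Its Fourier transform is nonnegative because $U\succeq0$. We estimate the three terms of (19).

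- A point at distance at least $\sqrt h$ from the other pieces sends mass $O(h)$ to them, by Markov's inequality. Hence $\int\phi_P=(1+o(1))n\mu_P$.
- For a cell with point set $F$, we have $\mathbf 1_F^TU\mathbf 1_F\le|F|\sum_{i\in F}U_{ii}$. Hence $\phi_P(0)\le(1+2\eta)nf_PKk_P$.
- Finally, $\int\|t\|^2\phi_P\le\sum_{i,j\in P}U_{ij}\big((1+\eta)\rho_{ij}+2\sqrt s\,\eta h\big)^2\le\sum_{i\in P}v_i+O(\eta)n\mu_Ph^2$.

Summing (19) over the pieces and using (18), we obtain
$$\frac{\langle D,U\rangle}{nh^2}\ge(1-O(\eta))\Lambda_sZ^{1+2/s}\sum_P\pi_P\Big(\frac{k_P}{\pi_P}\Big)^{-2/s}-O(\eta).$$
For $t>0$ we have $t^{-2/s}\ge1-\frac2s(t-1)+\frac1s(1-t)_+^2$. Both $(k_P)$ and $(\pi_P)$ sum to one. By Cauchy–Schwarz, the last sum is therefore at least
$$1+\tfrac1s\Big(\textstyle\sum_P(\pi_P-k_P)_+\Big)^2.$$
Letting $\eta\to0$ and using Step 1 proves the convergence of the value. The same two bounds show that $\limsup\sum_P|k_P-\pi_P|=O(\sqrt\eta)$. Since the pieces have diameter at most $\eta$, weak convergence follows. ∎

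## Appendix B. A Technical Lemma

**Lemma B.1.** *Let $n\ge2$ and $A_1=2\cdot4^sA$, and let $C_0$ be sufficiently large in terms of $A$ and $s$. If $t_a\le1$ for all $a$, then (15) holds with probability at least $1-1/n$.*

*Proof.* In each $\mathcal M_a$, choose a maximal set with pairwise distances greater than $t_a/4$. By (5), it has at most $A(8/t_a)^{s_a}\le n_a$ points. Consider the balls around these points with radii $2^kt_a/4<4$, for integers $k\ge0$. There are at most $3n^2$ such balls in total.

For large $C_0$, each ball contains at least $48\log n$ points of its group in expectation. By Chernoff's inequality, its count is within a factor 2 of its mean with probability at least $1-2n^{-6}$. With probability at least $1-1/n$, this holds for all the balls.

For $x\in\mathcal M_a$ and $t_a\le t\le1$, the ball $\mathcal B(x,t)$ contains one of these balls of radius at least $t/4$. It is contained in another of radius at most $4t$. So (15) follows from (5). For $t>1$, the lower bound follows from the case $t=1$, and the upper bound is trivial. ∎
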